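# The Limits of Smallest-Variance-First under Symmetric Uncertainty Sets in Robust Appointment Scheduling with Waiting Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** With constant idle time costs and no no-shows, a variant of the Smallest-Variance-First (SVF) rule minimizes worst-case cost under waiting time guarantees if service times vary in a box (Bauerhenne, Kolisch, and Schulz 2026). Keeping both assumptions, we determine how far this result extends to convex, down-closed uncertainty sets that are symmetric in the customers' relative overruns. ***Methodology/results:*** Under a common guarantee, SVF is optimal for all overtime costs up to $\bar c$ if and only if the set is a polymatroid whose rank function has no increment strictly between $0$ and $\bar c/(1+\bar c)$. Only boxes and integer budgets qualify for every overtime cost. Under individual guarantees, the box is the only such set on which a priority rule is always optimal. For $n$ customers with a common guarantee and overtime cost $c_o$, SVF is within a factor $O((1+c_o)\log n)$ of optimal on every set in the class. On one set, every priority rule loses a factor of this order. ***Managerial implications:*** A provider with a common guarantee can replace the box by an integer budget and keep sequencing by SVF. With an ellipsoid, or with individual guarantees on any set in the class other than the box, this simplicity costs optimality.

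## 1. Introduction

A waiting time guarantee promises a customer that service will start within a stated time of the appointment. Bauerhenne, Kolisch, and Schulz (2026) study how to keep such promises in every scenario at the least worst-case cost of idle time and overtime. Suppose that the service time of customer $j$ lies in an interval of length $\delta_j$ and that the customer's guarantee is $W_j$. For constant idle time costs and zero no-shows, they prove that sorting by $\delta_j+(1+c_o)W_j$ is optimal, where $c_o$ is the relative cost of overtime. Under a common guarantee, this is the SVF rule.

Their result is for a box, in which all customers may take their longest time on the same day. They identify this conservatism as a limitation and leave the extension to other uncertainty sets open. We determine the limits of such an extension for the convex sets that restrict overruns symmetrically, a class that includes budgets and ellipsoids. Throughout, idle time costs are constant and all customers show up. We obtain three results.

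**Exact Range of the SVF Rule.** Under a common guarantee and without overtime cost, SVF is always optimal precisely when the uncertainty set is a polymatroid. As the overtime cost is allowed to grow, this family shrinks in a way that we describe exactly, until only boxes and integer budgets remain. The positive part rests on a rearrangement inequality. For the negative part, we construct a counterexample for every excluded set.

**No Extension for Individual Guarantees.** For every set in the class other than the box, and for every overtime cost, there is an instance with two customer types in which all optimal sequences separate identical customers. No modification of the index can therefore restore optimality.

**A Tight Logarithmic Lower Bound.** Under a common guarantee, SVF loses at most a factor $O((1+c_o)\log n)$ on any set in the class. We construct a set on which every priority rule loses this much, up to a constant.

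Section 2 reviews earlier work. Section 3 states the model and reduces it to a problem on partitions. Section 4 presents the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Literature Review

### 2.1. Robust Appointment Scheduling

Mittal et al. (2014) and Schulz and Udwani (2019) minimize a weighted sum of idle and waiting time over a box. Gmeiner and Schulz (2026) show that the associated sequencing problem with a single idle time cost is equivalent to airplane refueling. Brugman et al. (2024) give an exact method for weighted-sum scheduling over general convex sets. These models have no waiting time guarantees. The closest work is Bauerhenne et al. (2026), whose model we adopt.

Budget sets are due to Bertsimas and Sim (2004). Sets generated by the permutations of one vector arise from distortion risk measures (Bertsimas and Brown 2009). They are closely related to the symmetric polymatroids used here (Edmonds 1970).

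### 2.2. Optimality of Sequencing Rules

For weighted-sum objectives, Mak et al. (2015) prove SVF optimal in a mean-variance model under an additional condition. With known distributions, Kong et al. (2016) give counterexamples to SVF, and Jafarnia-Jahromi and Jain (2020) rule out optimal index rules. Approximation bounds for SVF in that setting are due to de Kemp et al. (2021).

### 2.3. Our Contribution

We ask for which uncertainty sets sorting is optimal, and we obtain necessary and sufficient conditions. We are not aware of an earlier characterization of this kind. The proof of our rearrangement inequality borrows the moving-knife idea of Dubins and Spanier (1961) and uses majorization (Hardy et al. 1934). The logarithmic bounds use the standard device of dyadic scales, and the lower bound uses a classical Marcinkiewicz norm.

## 3. Waiting Time Guarantees under Symmetric Uncertainty

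### 3.1. Mathematical Model

Customer $j\in[n]=\{1,\dots,n\}$ has a service time in $[\underline p_j,\underline p_j+\delta_j]$ and a guarantee $W_j\ge0$. The possible service times are

$$p_j=\underline p_j+\delta_jz_j,\qquad z\in Z_n. \tag{1}$$

We call $Z=(Z_n)_{n\ge1}$ a *shape* if it has the following properties:

- Each $Z_n\subseteq[0,1]^n$ is compact, convex, and invariant under permutations of the coordinates.
- Each $Z_n$ is down-closed: $0\le z'\le z\in Z_n$ implies $z'\in Z_n$.
- $Z_1=[0,1]$, and $z\in Z_n$ if and only if $(z,0)\in Z_{n+1}$.

The provider chooses a sequence $\pi$ and appointment times $A_1=0$ and $A_2,\dots,A_n\ge0$. Given $\pi$, we index customers by position. Completion times are $C_0=0$ and $C_i=\max\{A_i,C_{i-1}\}+p_i$. We require $C_{i-1}-A_i\le W_i$ in every scenario. With horizon $L$, unit idle time cost, and overtime cost $c_o\ge0$, the objective is the worst-case value of

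$$\sum_{i=1}^n(A_i-C_{i-1})^++(L-C_n)^++c_o(C_n-L)^+ .$$

We write $\theta=c_o/(1+c_o)$ and $D=L-\sum_j\underline p_j$.

*SVF* orders the customers by non-decreasing $\delta_j$. A *priority rule* is any rule that always serves identical customers consecutively. This covers sorting by any index, even one that depends on the whole instance, with ties broken by customer type.

### 3.2. Worst-Case Overruns

For $x\in\mathbb R^m_+$, let $V(x)=\max\{x\cdot z:z\in Z_m\}$. This function is monotone, symmetric, subadditive, and positively homogeneous, and zero entries do not affect it.

Let $\mathbf 1_m$ be the list of $m$ ones. Put $\varphi(m)=V(\mathbf 1_m)$ and $\varphi(0)=0$. The *weights* of the shape are $w_m=\varphi(m)-\varphi(m-1)\ge0$, so $w_1=1$.

Averaging coordinates shows that $(\varphi(m)/m)\mathbf 1_m\in Z_m$. Hence $\varphi(m)/m$ is non-increasing. Together with subadditivity, we obtain for $x_1\ge\dots\ge x_m\ge x_{m+1}=0$ that

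$$\frac{\varphi(m)}m\sum_{s=1}^mx_s\;\le\;V(x)\;\le\;\sum_{s=1}^m(x_s-x_{s+1})\varphi(s)=\sum_{s=1}^mw_sx_s. \tag{2}$$

The upper bound is an equality if $(w_1,\dots,w_m)\in Z_m$.

A shape is *polymatroidal* if $\varphi$ is concave and, for all $n$,

$$Z_n=\Big\{z\ge0:\sum_{j\in S}z_j\le\varphi(|S|)\text{ for all }S\subseteq[n]\Big\}.$$

Equivalently, the weights are non-increasing and $(w_1,\dots,w_n)\in Z_n$ for all $n$. Indeed, the weight vector then satisfies the displayed constraints, and if it belongs to $Z_n$, both sets have the support function on the right of (2).

Three polymatroidal shapes serve as examples:

- The *box* has all weights equal to $1$.
- The *budget* $\sum_jz_j\le\Gamma$, with $\Gamma\ge1$, has weights $1,\dots,1,\Gamma-\lfloor\Gamma\rfloor,0,\dots$
- The *midpoint budget* $\sum_j(2z_j-1)^+\le\Gamma$, with integer $\Gamma\ge1$, limits only overruns beyond the middle of each interval. Its first $\Gamma$ weights are $1$ and all others are $1/2$.

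The *ellipsoid* $\sum_jz_j^2\le1$ is not polymatroidal, because it does not contain $(w_1,w_2)=(1,\sqrt2-1)$.

### 3.3. Reduction to Partitions

A *block* is a set of consecutive positions. We identify it with its list of $\delta$-values. Define

$$G(\pi)=\max\Big\{\sum_{i=1}^{t-1}\big(V(I_i)-W_{\min I_{i+1}}\big)+\theta V(I_t)\Big\}, \tag{3}$$

where the maximum is over all $t\ge1$ and all partitions of $[n]$ into successive nonempty blocks $I_1,\dots,I_t$. A partition attaining the maximum is called *optimal*.

**Lemma 1 (Cost of a Sequence).** *For every shape, the least worst-case cost of sequence $\pi$ is*

$$\max\{D,\;(1+c_o)G(\pi)-c_oD\}. \tag{4}$$

*Optimal appointment times can be computed with $O(n^2)$ evaluations of $V$.*

The lemma adapts the worst-case analysis and the as-soon-as-possible rule of Bauerhenne et al. (2026) to general shapes. It shows that minimizing $G$ minimizes cost. The converse holds if $D=0$, when the cost is $(1+c_o)G$.

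## 4. The Limits of Optimal Sequencing Rules

Table 1 summarizes the characterizations. Optimality always refers to all instances with the given shape, for all $n$.

**Table 1. Shapes on Which Sorting Is Optimal**

| Guarantees | Overtime cost | Rule | Optimal if and only if the shape is |
|---|---|---|---|
| Common | $c_o=0$ | SVF | polymatroidal |
| Common | all $c_o\le\bar c$ | SVF | polymatroidal with no weight in $(0,\frac{\bar c}{1+\bar c})$ |
| Common | all $c_o$ | SVF | the box or an integer budget |
| Individual | any fixed $c_o$ | some priority rule | the box |

### 4.1. Common Guarantees

**Theorem 1 (Range of the SVF Rule).** *Fix a shape $Z$ and $c_o\ge0$, and consider instances with a common guarantee.*

*(a) If $Z$ is polymatroidal and has no weight in $(0,\theta)$, then SVF is optimal on every instance.*

*(b) If $Z$ is not polymatroidal, then SVF is suboptimal on some instance.*

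*(c) If $Z$ is polymatroidal and has a weight $\mu\in(0,\theta)$ such that $\mu/\theta$ is not a weight, then SVF is suboptimal on some instance.*

*Consequently, SVF is optimal for all $c_o\in[0,\bar c]$ if and only if $Z$ is polymatroidal and has no weight in $(0,\bar c/(1+\bar c))$.*

For the last statement, suppose that a weight $\mu$ lies in that interval. There are only countably many weights, so (c) applies to some $\theta\in(\mu,\bar c/(1+\bar c)]$. Letting $\bar c$ grow leaves only the weights $0$ and $1$, that is, the box and the integer budgets.

For our examples, the theorem decides every single overtime cost:

- On a budget, SVF is optimal if and only if the fractional part of $\Gamma$ is zero or at least $\theta$.
- On a midpoint budget, it is optimal if and only if $c_o\le1$.
- On the ellipsoid, it fails for every $c_o$.

**Example 1.** Take the budget $\Gamma=1.25$, a guarantee of $30$ minutes, $D=0$, and $c_o=1.25$, the overtime cost in the case study of Bauerhenne et al. (2026). The SVF sequence with $\delta=(18,36,36)$ has $G=30.5$. The reverse sequence has $G=28.5$.

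Part (a) rests on the following inequality. It compares a sorted list with an arbitrary order, in which the large entries may be scattered or clustered anywhere.

**Lemma 2 (Rearrangement Inequality).** *Let $Z$ be polymatroidal. Cut a non-increasing list of nonnegative numbers into $t$ blocks. Then every reordering of the list can be cut into $t$ possibly empty blocks whose $V$-values have at least the same sum.*

Part (b) must detect an arbitrarily small departure from a polymatroid. We tune the guarantee so that the optimal partitions are nearly rigid. We then move a few customers into a block in which the shape cannot realize the upper bound in (2).

### 4.2. Individual Guarantees

**Theorem 2 (Uniqueness of the Box).** *Let $Z$ be a shape other than the box, let $k$ be the largest integer with $\varphi(k)=k$, and let $c_o\ge0$. There is an instance with at most $3k$ customers, all but one of them identical, in which no optimal sequence serves the identical customers consecutively. In particular, no priority rule is optimal.*

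On the box, sorting by $\delta_j+(1+c_o)W_j$ is optimal (Bauerhenne et al. 2026, Lemma 2). This gives the last row of Table 1. If the index depends only on a customer's own data, the loss can be unbounded even on a polymatroid.

**Example 2.** Take the midpoint budget with $\Gamma=1$, so that $V(x)=(\max_jx_j+\sum_jx_j)/2$. Let $c_o=D=0$. By Lemma 1, a sequence has cost zero exactly when each guarantee is at least the $V$-value of the preceding customers.

Write customers as $(\delta,W)$, and let $X=(2,11)$ and $Y=(8,6.5)$.

- If we add the customer $(6,0)$, the only zero-cost sequence is $(6,0),Y,X$.
- If we instead add $(4,0)$ and $(3,4)$, the only zero-cost sequence is $(4,0),(3,4),X,Y$.

Any fixed ranking of $X$ and $Y$ therefore incurs positive cost on an instance whose optimum is zero.

### 4.3. The Loss of Priority Rules under a Common Guarantee

**Theorem 3 (Tight Logarithmic Loss).** *Consider instances with a common guarantee.*

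*(a) For every shape, the cost of SVF is at most $4(2+c_o)(1+\lceil\log_2n\rceil)$ times the optimum. For polymatroidal shapes, it is at most $2+c_o$ times the optimum.*

*(b) There is a shape such that, for every $c_o\ge0$ and every integer $K\ge1$, some instance with $n<4^{K+3}$ has a positive optimum and forces every priority rule to pay at least $(1+c_o)(K-13)/12$ times that optimum.*

For large $n$, the worst ratio over all shapes and all instances with at most $n$ customers is thus $\Theta((1+c_o)\log n)$ for SVF. No priority rule improves this order.

In the lower bound, any $s$ customers may each overrun by the fraction $1/\sqrt s$ of their intervals. A priority rule pays for each scale of uncertainty separately. Interleaving the scales lets them share the same idle time.

## 5. Conclusion

Among convex, down-closed, symmetric uncertainty sets, and with constant idle time costs and no no-shows, the sequencing rule of Bauerhenne et al. (2026) has a sharp boundary. For individual guarantees, no priority rule carries it beyond the box. For a common guarantee, it extends to polymatroids, subject to a condition on the overtime cost. Its worst-case loss over all shapes is then logarithmic, and no priority rule has a loss of smaller order.

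Theorem 1 leaves one case open for a single value of $c_o$. It arises when a polymatroidal shape has weights in $(0,\theta)$ and each of them is $\theta$ times another weight. For each shape, this concerns at most countably many overtime costs. Our results also do not cover no-shows, asymmetric sets, or sets that prevent many customers from being fast at once.

## Appendix

The proofs appear in order of dependence. Section A proves the cost formula and the positive results. Section B constructs the counterexamples, and Section C proves the logarithmic bounds.

### A. Optimality of SVF

**Proof of Lemma 1.** Put $y_i=A_i-\sum_{h<i}\underline p_h$, so that $y_1=0$. Unrolling the recursion for completion times gives

$$C_i=\sum_{h\le i}\underline p_h+\max_{l\le i}\Big\{y_l+\sum_{h=l}^i\delta_hz_h\Big\}.$$

The guarantees therefore hold if and only if $y_i\ge y_l+V([l,i-1])-W_i$ for all $l<i$.

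The cost of a scenario equals $L-\sum_hp_h+(1+c_o)(C_n-L)^+$. This is the maximum of $D-\delta\cdot z$ and the terms

$$-c_oD+(1+c_o)y_l+c_o\sum_{h\ge l}\delta_hz_h-\sum_{h<l}\delta_hz_h,\qquad l\in[n].$$

Since $Z_n$ is down-closed, the worst-case cost is

$$\max\Big\{D,\;(1+c_o)\max_l\{y_l+\theta V([l,n])\}-c_oD\Big\}.$$

Summing the guarantee constraints along any partition shows that the inner maximum is at least $G(\pi)$.

For equality, choose $y_i=(\max_{l<i}\{y_l+V([l,i-1])-W_i\})^+$ for $i\ge2$. This choice is feasible. Starting from any $l$, trace the maximizers back until an index with $y=0$ is reached. This expresses $y_l+\theta V([l,n])$ as the value in (3) of a partition of a suffix of $[n]$. Extending its first block to position 1 cannot decrease the value, so $y_l+\theta V([l,n])\le G(\pi)$. $\square$

**Proof of Lemma 2.** Label the entries by rank, so that $x_1\ge\dots\ge x_N\ge x_{N+1}=0$. For a set $I$ of labels, equality in (2) gives

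$$V(I)=\sum_s(x_s-x_{s+1})\,\varphi(|I\cap[s]|).$$

For nonnegative integer block sizes $a=(a_1,\dots,a_t)$ with partial sums $N_i$ and $N_t=N$, define

$$\Phi_a(s)=\sum_{i=1}^t\varphi\big(\min\{a_i,(s-N_{i-1})^+\}\big).$$

The sorted partition has value $\sum_s(x_s-x_{s+1})\Phi_a(s)$. It suffices to show that every ordering of $[N]$ has a partition into $t$ possibly empty blocks with

$$\sum_I\varphi(|I\cap[s]|)\ge\Phi_a(s)\qquad\text{for all }s\in[N]. \tag{5}$$

We use induction on $t$. The case $t=1$ is trivial.

*Ordering the sizes.* Suppose that $a_i>a_{i+1}$ and that these two blocks together hold $e$ of the labels in $[s]$. Swapping the two sizes changes the smaller of the two counts from $(e-a_i)^+$ to $\min\{a_{i+1},(e-a_{i+1})^+\}$, which is no smaller. By concavity, $\Phi_a(s)$ does not decrease. Sizes equal to zero can be dropped. We may thus assume that $1\le a_1\le\dots\le a_t$.

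*Choosing the first block.* Let $s_i=N_i+a_i$ for $i<t$, and let $s_t=N$. Let $I$ be the shortest initial segment of the ordering with $|I\cap[s_j]|=a_j$ for some $j<t$, and fix such a $j$.

Put $u_i=|I\cap[s_i]|$. These numbers are non-decreasing, and minimality of $I$ gives $u_i\le a_i$ for $i<t$. Also $u_t\le u_{t-1}+N-s_{t-1}\le a_t$. Define $t-1$ new sizes by

$$b_i=a_i\quad(i<j),\qquad b_i=a_{i+1}+u_i-u_{i+1}\quad(j\le i<t).$$

Then $u_i\le b_i\le a_{i+1}$ for $j\le i<t$, and $b_1+\dots+b_{i-1}=N_i-u_i$ for $j\le i\le t$. In particular, the new sizes sum to $N-|I|$.

Apply the induction hypothesis to the rest of the ordering, ranked anew, with sizes $b$. Writing $u=|I\cap[s]|$, it remains to prove

$$\varphi(u)+\Phi_b(s-u)\ge\Phi_a(s). \tag{6}$$

*Case 1: $s\le s_j$.* Here $s-u\le s_j-u_j=N_j$. Since $b_j\ge a_j$, we have $\Phi_b(s-u)=\Phi_a(s-u)$.

Write $s=N_i+e$ with $1\le e\le a_{i+1}$. The difference $\Phi_a(s)-\Phi_a(s-u)$ is a sum of $u$ weights. We claim that their indices are distinct, which bounds the difference by $\varphi(u)$.

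This is clear if $u\le e$. If $u>e$, then $i\ge1$. Moreover, $s<s_i$, since otherwise $u\le u_i+s-s_i\le e$. Hence $u\le a_i$. The indices are then $1,\dots,e$ and $a_i-u+e+1,\dots,a_i$, which are distinct.

*Case 2: $s_i<s\le s_{i+1}$ with $j\le i<t$.* Put $\bar a=a_{i+1}$, $e=s-N_i$, and $e'=e+u_i-u$. We have $a_i<e\le2\bar a$ and $u_i\le u\le u_{i+1}\le\bar a$. Also $u\le u_i+s-s_i\le e$, so $u_i\le e'\le e$. The definition of $\Phi$ and the subadditivity of $\varphi$ give

$$\Phi_a(s)=\sum_{h\le i}\varphi(a_h)+\varphi(\min\{e,\bar a\})+\varphi((e-\bar a)^+),$$

$$\Phi_b(s-u)\ge\sum_{h<i}\varphi(b_h)+\varphi(\min\{e',b_i\})+\varphi((e'-b_i)^+).$$

By concavity, $\varphi(b_h)+\varphi(u_{h+1})\ge\varphi(u_h)+\varphi(a_{h+1})$ for $j\le h<i$. Summing these inequalities and using $u_j=a_j$ yields

$$\sum_{h<i}\varphi(b_h)+\varphi(u_i)\ge\sum_{h\le i}\varphi(a_h).$$

Thus (6) follows if the sum of $\varphi$ over the first of the following triples is at least its sum over the second:

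$$\big(u,\;\min\{e',b_i\},\;(e'-b_i)^+\big),\qquad\big(u_i,\;\min\{e,\bar a\},\;(e-\bar a)^+\big).$$

Both triples sum to $e+u_i$. The first two entries of the first triple lie in $[u_i,\min\{e,\bar a\}]$. For the third entry, note that

$$e'-b_i=e-\bar a+(u_{i+1}-u),\qquad 0\le u_{i+1}-u\le\min\{\bar a,s_{i+1}-s\}\le\min\{\bar a,2\bar a-e\}.$$

It therefore lies in $[(e-\bar a)^+,\min\{e,\bar a\}]$. All entries of the first triple thus lie between the smallest and the largest entry of the second. The second triple majorizes the first, and concavity of $\varphi$ completes the proof. $\square$

**Proof of Theorem 1(a).** Let $x_1\ge\dots\ge x_n$ be the $\delta$-values. Take an optimal partition of the SVF sequence. Its last block holds $x_1,\dots,x_b$ for some $b$. Let $t$ be the number of other blocks. If $t=0$, every sequence has a partition of the same value, so assume that $t\ge1$.

List the other blocks from the largest entries to the smallest. Let $a_i$ be the size of the $i$th block, capped at the number of positive weights, and let $N=\sum_ia_i$. Only the $a_i$ largest entries of this block contribute to $V$. They are dominated by the entries of the $i$th block obtained by cutting $x_{b+1},\dots,x_{b+N}$ into sizes $a_1,\dots,a_t$. Hence

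$$G(\mathrm{SVF})\le\theta\sum_{h=1}^bw_hx_h+\sum_{s=1}^N\omega_sx_{b+s}-tW,\qquad\omega_s=\Phi_a(s)-\Phi_a(s-1).$$

Each $\omega_s$ is a positive weight, so $\omega_s\ge\theta$.

In an arbitrary sequence $\pi$, mark the customers of rank $1,\dots,b+N$. Start the last block at the $b$th marked customer from the end. Let $x'_1\ge\dots\ge x'_b$ be the marked values in this block, and let $x''_1\ge\dots\ge x''_N$ be the earlier marked values. Apply Lemma 2 to the latter, and add unmarked customers to neighboring blocks. Since $W\ge0$, this gives

$$G(\pi)\ge\theta\sum_{h=1}^bw_hx'_h+\sum_{s=1}^N\omega_sx''_s-tW.$$

Both bounds assign coefficients to $x_1,\dots,x_{b+N}$. If $q$ of the $s$ largest values lie in the last block, their coefficients sum to $\theta\varphi(q)+\Phi_a(s-q)$. Raising $q$ by one changes this by $\theta w_{q+1}-\omega_{s-q}\le0$. In the bound for SVF, $q$ has its largest possible value $\min\{s,b\}$ for every $s$. Summation by parts gives $G(\mathrm{SVF})\le G(\pi)$. $\square$

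### B. Counterexamples

In this section, all $\underline p_j$ are equal and $D=0$, so it suffices to compare values of $G$. There are finitely many partitions, and their values are continuous in the data. After a sufficiently small perturbation, every optimal partition is therefore also optimal for the unperturbed data.

Call a pair $(k,\mu)$ with $k\ge1$ *admissible* if:

- $w_1\ge\dots\ge w_k>\mu\ge0$ and $(w_1,\dots,w_k)\in Z_k$;
- the function $\psi(s)=\varphi(s)-\mu s$ satisfies $\psi(s)\le\psi(k)$ for all $s$.

Given $\nu>0$, we use the common guarantee $W=\psi(k)-k\nu$. Define the *surplus* of a non-final block and of a final block, respectively, by

$$S(I)=V(I)-W-\sum_{i\in I}(\mu\delta_i+\nu),\qquad S^*(I)=\theta V(I)-\sum_{i\in I}(\mu\delta_i+\nu).$$

The value of a partition is its total surplus plus a constant that does not depend on the partition.

**Lemma 3 (Rigid Partitions).** *Let $(k,\mu)$ be admissible, and let $v=\max\{1,|\{h\le k:\theta w_h>\mu\}|\}$. For all sufficiently small $\nu>0$, we have $W>0$ and the following.*

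*(i) A block $I$ with sorted entries $1\ge x_1\ge x_2\ge\cdots$, padded with zeros, satisfies*

$$S(I)\le-\sum_{h=1}^k(w_h-\mu)(1-x_h)-\nu(|I|-k). \tag{7}$$

*Moreover, $S(I)\le0$, with equality if and only if $I=\mathbf 1_k$.*

*(ii) The unique maximizer of $S^*(\mathbf 1_b)$ over $b\ge1$ is $v$.*

*(iii) The unique optimal partition of $\mathbf 1_{Jk+v}$ has $J$ blocks of size $k$, followed by one of size $v$.*

**Proof.** We have $\psi(s)\le\psi(\min\{s,k\})$ for all $s$. By (2),

$$V(I)-\mu\sum_hx_h\le\sum_s(x_s-x_{s+1})\psi(\min\{s,k\})=\sum_{h\le k}(w_h-\mu)x_h .$$

This proves (7). For $\nu<w_k-\mu$, its right side is negative unless $I=\mathbf 1_k$. Direct substitution gives $S(\mathbf 1_k)=0$.

Next, $S^*(\mathbf 1_b)=\theta\varphi(b)-(\mu+\nu)b$ is smaller for $b>k$ than for $b=k$, because $\varphi(b)-\varphi(k)\le\mu(b-k)$. For $b\le k$, its increments are $\theta w_b-\mu-\nu$. For small $\nu$, these are positive if $\theta w_b>\mu$ and negative otherwise. This proves (ii), and (iii) follows from (i) and (ii). $\square$

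**Proof of Theorem 2.** The integer $k$ exists because $Z$ is not the box. Put $\mu=\varphi(k+1)/(k+1)<1$. We have $w_1=\dots=w_k=1$ and $\psi(s)\le0$ for $s>k$, so $(k,\mu)$ is admissible.

Take $n=2k+v\le3k$ customers with data $(\delta,W)=(1,W)$. By Lemma 3, the unique optimal partition has sizes $k,k,v$. Let $G_0$ be its value.

Change one customer to $(1-\varepsilon,W+\varepsilon)$. For small $\varepsilon>0$, the same partition remains optimal wherever this customer stands. In position $k+1$, the customer gives $G=G_0-2\varepsilon$. In position 1, we have $G\ge G_0-\varepsilon$. In position $n$, we have $G\ge G_0-(1+\theta)\varepsilon$. Since $\theta<1$, neither end position is optimal. $\square$

**Proof of Theorem 1(c).** Let $k$ be the last index with $w_k>\mu$. Then $(k,\mu)$ is admissible and $w_{k+1}=\mu$. Take $\nu<\theta-\mu$ small enough for Lemma 3, and consider the list $(\mathbf 1_{k+v},0)$.

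If the zero forms a block of its own, the ones have total surplus at most $0$. This is less than $S^*(\mathbf 1_v)\ge\theta-\mu-\nu$. All other partitions correspond to partitions of $\mathbf 1_{k+v}$ with the same value. The unique optimal partition is thus $(\mathbf 1_k),(\mathbf 1_v,0)$. Let $G_0$ be its value.

Replacing the zero by a small $\varepsilon>0$ gives $G=G_0+\varepsilon\theta w_{v+1}$. The definition of $v$ implies $\theta w_{v+1}\le\mu$, and the inequality is strict because $\mu/\theta$ is not a weight. The SVF sequence has the partition $(\varepsilon,\mathbf 1_k),(\mathbf 1_v)$, whose value $G_0+\varepsilon\mu$ is larger. $\square$

**Proof of Theorem 1(b).** Let $r$ be the largest index such that

$$w_1\ge\dots\ge w_r,\qquad(w_1,\dots,w_r)\in Z_r,\qquad\varphi(s)\le\varphi(r)+w_r(s-r)\ \text{ for all }s>r.$$

The index 1 qualifies. Only finitely many indices do, since $Z$ is not polymatroidal. Put

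$$\mu=\sup_{s>r}\frac{\varphi(s)-\varphi(r)}{s-r}\in[0,w_r].$$

Then

$$(w_1,\dots,w_r,\mu)\notin Z_{r+1}, \tag{8}$$

because otherwise $w_{r+1}=\mu$ and $r+1$ would qualify.

We also have $\mu<1$. Otherwise $\varphi(r)=r$, and each quotient in the supremum is at most $\varphi(s)/s\le\varphi(r+1)/(r+1)$. This forces $\mathbf 1_{r+1}\in Z_{r+1}$, contrary to (8).

Let $k\le r$ be the last index with $w_k>\mu$. Then $w_h=\mu$ for $k<h\le r$, and $(k,\mu)$ is admissible.

A *$d$-witness* is a vector $z\in Z_s$ with $s>r$ such that

$$z_h=w_h\ \text{ for }h\le d,\qquad\sum_h(z_h-\mu)=\psi(k).$$

There is no $k$-witness. Averaging its last $s-k$ coordinates would make them all equal to $\mu$, contrary to (8). Let $d\in\{0,\dots,k\}$ be the smallest integer for which there is no $d$-witness.

*Case 1: $d=0$.* Here $\psi(s)<\psi(k)$ for all $s>r$. The supremum defining $\mu$ is not attained, so it is approached as $s\to\infty$. Since $\varphi(s)/s$ is non-increasing, it follows that $\varphi(s)\ge\mu s$ for all $s$.

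Fix $\nu\le(w_k-\mu)/4$ small enough for Lemma 3. Let $\pi$ consist of $kJ$ ones, with $2r$ entries equal to $1/2$ between each two successive ones. For a block $I$ with $a(I)$ ones, define

$$T(I)=V(I)-W-\mu\sum_{i\in I}\delta_i-\nu a(I).$$

Inequality (7) gives $T(I)\le-\nu|a(I)-k|$. If $a(I)=k$, then (2) also gives $T(I)\le(\psi(|I|)-\psi(k))/2$, which is negative for $|I|>r$. Blocks with $k$ ones have size at most $k+2r(k+1)$.

Call a block *exceptional* if $a(I)=k$ and $|I|\le r$. By the preceding bounds, there is a $\gamma>0$, independent of $J$, such that every other block has $T(I)\le-\gamma(a(I)+1)$.

Two exceptional blocks cannot be adjacent, because a block with two ones has more than $2r$ entries. In any partition, the exceptional blocks therefore outnumber the others by at most one. Counting the ones gives $kJ\le k+k\sum(a(I)+1)$, where the sum is over the non-exceptional blocks. Using $\theta V\le W+(V-W)$ for the last block, we obtain

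$$G(\pi)\le W+\mu\sum_i\delta_i+\nu kJ-\gamma(J-1).$$

In the SVF sequence, put all entries $1/2$ into one block and cut the ones into $J$ blocks of size $k$. By (2), the $V$-value of the first block is at least $\mu$ times its sum. Hence

$$G(\mathrm{SVF})\ge\mu\sum_i\delta_i+\nu kJ-\varphi(k).$$

For large $J$, this exceeds $G(\pi)$.

*Case 2: $d\ge1$.* Put $q=r+1-d$ and $\beta=\psi(k)-\psi(d-1)>0$. Take a $(d-1)$-witness in $Z_{s_0}$ and average its last $s_0-d+1$ coordinates. Each of them becomes $\mu+\beta/(s_0-d+1)$. Since $s_0-d+1>q$, we have

$$\beta':=\frac{q\beta}{s_0-d+1}<\beta.$$

Fix $\kappa>0$ with $\kappa s_0<\beta-\beta'$. For a small $\tau>0$, set $\nu=\kappa\tau$. Let $B_s$ be the first $s$ entries of the list that starts with $q$ entries $1-\tau$ and continues with ones.

*Step 1: the best first blocks.* Place $q$ averaged coordinates of the witness on the entries $1-\tau$. This shows that

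$$S(B_{s_0})\ge-\tau\beta'-\kappa\tau(s_0-k)>-\tau(\beta-\kappa k).$$

For $s\le r$, the block $B_s$ has at most $d-1$ ones, so (7) gives $S(B_s)\le-\tau(\beta-\kappa k)$. For $s>r$ and any $z\in Z_s$ attaining $V(B_s)$, we have

$$S(B_s)\le\Big[\sum_h(z_h-\mu)-\psi(k)\Big]+\tau\mu q-\kappa\tau(s-k).$$

The bracket is at most zero, so $S(B_s)$ has a maximum over $s$. Every maximizer $s$ satisfies

$$r<s\le\bar s:=k+(\beta+\mu q)/\kappa,$$

and its bracket is at least $-\tau(\beta+\mu q)$. The bound $\bar s$ does not depend on $\tau$.

There is no $d$-witness. By compactness and symmetry, there is thus a $\gamma>0$ such that the bracket is at most $-\gamma$ whenever $r<s\le\bar s$ and $z\in Z_s$ has $(z_{q+1},\dots,z_{q+d})=(w_1,\dots,w_d)$. Fix $\tau<\min\{1,\gamma/(\beta+\mu q)\}$, small enough for Lemma 3. We have shown:

$(\ast)$ If $s$ maximizes $S(B_s)$, then $s\ge r+1=q+d$, and no $z$ attaining $V(B_s)$ has $(z_{q+1},\dots,z_{q+d})=(w_1,\dots,w_d)$.

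*Step 2: the optimal partitions.* Choose a maximizer $s^*$, and consider $B_n$ with $n=s^*+Jk+v$ and $J\ge1$. The partition with sizes $s^*,k,\dots,k,v$ has total surplus $S(B_{s^*})+S^*(\mathbf 1_v)$, which does not depend on $J$.

A partition whose last block contains an entry $1-\tau$ has total surplus at most $\psi(k)-\nu Jk$. Fix $J$ so large that no such partition is optimal. By Lemma 3, the partition $s^*,k,\dots,k,v$ is then optimal. Moreover, every optimal partition begins with a block $B_s$ of maximum surplus and ends with $\mathbf 1_v$. Let $G_0$ be the optimal value.

*Step 3: the perturbation.* Obtain $\pi$ from $B_n$ by raising the last $v$ entries by $\varepsilon d$ each, and the entries in positions $q+1,\dots,q+d$ by $\varepsilon d,\varepsilon(d-1),\dots,\varepsilon$. Put $\Omega=\sum_{h\le d}\varphi(h)$.

For small $\varepsilon>0$, an optimal partition of $\pi$ is among those of Step 2. Its last block gains $\theta\varepsilon d\varphi(v)$. For any $z\in Z_s$, its first block has the value

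$$B_s\cdot z+\varepsilon\sum_{h=1}^d(z_{q+1}+\dots+z_{q+h}).$$

The first term is at most $V(B_s)$, and the second is at most $\varepsilon\Omega$. By $(\ast)$, the two bounds cannot both be attained. Since the maximum over $Z_s$ is attained,

$$G(\pi)<G_0+\varepsilon\Omega+\theta\varepsilon d\varphi(v).$$

SVF instead places $1+\varepsilon,\dots,1+\varepsilon d$ immediately before the last $v$ entries. In the partition $s^*,k,\dots,k,v$, they lie in a single non-final block of size $k$. That block gains exactly $\varepsilon\Omega$, because $(w_1,\dots,w_k)\in Z_k$. Hence

$$G(\mathrm{SVF})\ge G_0+\varepsilon\Omega+\theta\varepsilon d\varphi(v)>G(\pi).\qquad\square$$

### C. The Logarithmic Bounds

**Proof of Theorem 3(a).** For a list $x$, let $H(x)$ be the maximum of $\sum_I(V(I)-W)$ over all families of disjoint nonempty blocks, including the empty family. The function $H$ is monotone in the entries and invariant under reversal. Let $x^\downarrow$ be $x$ in non-increasing order. We first show that, for lists of length at most $n$,

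$$H(x^\downarrow)\le\alpha H(x), \tag{9}$$

where $\alpha=4(1+\lceil\log_2n\rceil)$ in general and $\alpha=1$ for polymatroidal shapes. The polymatroidal case follows from Lemma 2, because a nonempty family extends to a partition with the same number of blocks and no smaller value.

For a general shape, take an optimal family for $x^\downarrow$. All its terms are nonnegative. Fix a power of two $m$, and let $I_1,\dots,I_q$ be the blocks of the family with sizes in $(m/2,m]$, in order. Let $y_i$ be the largest entry of $I_i$, and put $g_i=\varphi(m)y_i-W$. The $g_i$ are non-increasing, and $g_i\ge V(I_i)-W\ge0$.

Suppose that $q\ge3$, and let $B=\lfloor(q-1)/2\rfloor$. For $b\le B$, the blocks $I_1,\dots,I_{2b}$ contain at least $bm$ entries, so $x^\downarrow_{bm}\ge y_{2b+1}$. Mark the $Bm$ largest entries of $x$, and cut $x$ into $B$ blocks with $m$ marked entries each. The lower bound in (2) gives

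$$H(x)\ge\frac{\varphi(m)}m\sum_{s=1}^{Bm}x^\downarrow_s-BW\ge\sum_{b=1}^Bg_{2b+1}\ge\frac12\sum_{i=3}^qg_i .$$

For any $q$, each of the first two blocks contributes at most $V(x)-W\le H(x)$. One size class therefore contributes at most $4H(x)$. There are at most $1+\lceil\log_2n\rceil$ classes, which proves (9).

Now let $\pi$ be any sequence, identified with its list of $\delta$-values. If $H(\pi)=0$, then $V(\pi)\le W$, and every sequence has $G=\theta V(\pi)$. Assume that $H(\pi)>0$.

Write $G(\mathrm{SVF})=P+\theta Q$, where $Q$ is the $V$-value of the last block of an optimal partition and $P$ is the sum of the other terms. Let $\pi^-$ be $\pi$ without its last entry. The SVF list without its last entry is dominated entrywise by the non-decreasing rearrangement of $\pi^-$. By (9),

$$P\le\alpha H(\pi^-)\le\alpha G(\pi),\qquad P+Q\le W+\alpha H(\pi).$$

Extend an optimal family for $H(\pi)$ to a partition with the same number of blocks. Its non-final terms are nonnegative, so $G(\pi)\ge\theta(W+H(\pi))$. It follows that

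$$G(\mathrm{SVF})=(1-\theta)P+\theta(P+Q)\le(2-\theta)\alpha G(\pi).$$

If $D\le0$, the same factor bounds the ratio of the costs in (4). If $D>0$, the cost of $\pi$ is at least $\max\{D,G(\pi)\}$, because $G(\pi)$ is a convex combination of the two terms in (4). The cost of SVF is at most $\max\{D,(1+c_o)G(\mathrm{SVF})\}$. In both cases, the ratio is at most $(1+c_o)(2-\theta)\alpha=(2+c_o)\alpha$. $\square$

**Proof of Theorem 3(b).** Let $Z_n$ be the down-closure of the convex hull of the vectors that equal $1/\sqrt{|S|}$ on a nonempty set $S\subseteq[n]$ and zero elsewhere. This is a shape, and

$$V(x)=\max_s\frac{x^\downarrow_1+\dots+x^\downarrow_s}{\sqrt s}.$$

For $h=3,\dots,K+2$, create a class of $4^h$ identical customers with $\delta=2^{-h}$. Then $n<4^{K+3}$. Set $W=1/2$ and $D=6$.

Each class has $V$-value 1. If the classes are served consecutively, cutting between them gives $G\ge(K-1)/2$. By Lemma 1, every priority rule pays at least

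$$(1+c_o)\frac{K-1}2-6c_o\ge(1+c_o)\frac{K-13}2 .$$

For comparison, give the $i$th customer of class $h$ the key $i/4^h$, and sort all customers by key. Consider a block $I$ whose keys span an interval of length $\ell$. It has at most $\ell4^h+1$ customers of class $h$. Remove one customer from each class that is present. The removed values sum to at most $1/4$.

If the $s$th largest remaining value is $2^{-h}$, then $s\le\frac43\ell4^h$. This value is therefore at most $\sqrt{4\ell/(3s)}$. Using $\sum_{i\le s}i^{-1/2}\le2\sqrt s$ and $\sqrt y\le\frac14+y$, we obtain

$$V(I)\le\frac14+\sqrt{\frac{16\ell}3}\le W+\frac{16\ell}3 .$$

The spans of the blocks of a partition sum to at most 1, so this sequence has $G\le\frac12+\frac{16}3<6$. By Lemma 1, its cost is 6, which is optimal because every sequence costs at least $D$. The ratio of every priority rule is thus at least $(1+c_o)(K-13)/12$. $\square$
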